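# A SHORT CONVERGENCE PROOF FOR EM-TYPE ALGORITHMS IN IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images can be reconstructed from Poisson data by alternating an expectation maximization (EM) step with a denoising step for a regularizer $J$. We give a short proof of the convergence theorem of Yan, Bui, Cong and Vese for this scheme, with $J$ lower semicontinuous and bounded below. For convex $J$, the key estimate is one application of $\log t\le t-1$. The iterates converge to a global minimum if every pixel is seen by a detector with a positive count. Otherwise they converge in the pixels that are seen, and every cluster point is a global minimum. For non-convex $J$ satisfying those authors' local inequality, with a uniform radius and with boundary points included, every cluster point is a local minimum. Examples show that these qualifications cannot simply be dropped. We also prove the Gaussian version, given a minimizer in the convex case or a cluster point in the non-convex case.

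*Key words and phrases.* Expectation maximization, Richardson–Lucy, SART, image reconstruction, Kullback–Leibler divergence.

## 1. Introduction

Emission tomography, microscopy and astronomy all require recovering an image $x\ge0$ from counts $y_i$ that are Poisson distributed with means $(Ax)_i$. The problem is ill-posed, so one introduces a prior proportional to $e^{-\beta J(x)}$. The maximum *a posteriori* estimate then solves

$$\underset{x\ge0}{\text{minimize}}\quad E(x):=\beta J(x)+\sum_i\big((Ax)_i-y_i\log (Ax)_i\big).\tag{1}$$

For constant $J$, the classical method is the EM or Richardson–Lucy iteration [8, 11, 12]. Yan, Bui, Cong and Vese [14] follow each EM step with a weighted denoising step. Their main result, [14, Theorem 3.5], asserts convergence to a global minimum for convex $J$. For non-convex $J$ satisfying a local inequality, it asserts convergence of a subsequence to a local minimum. Their proof follows an $M\times N$ array of latent variables, using a three-point identity and the Bregman distance generated by the Kullback–Leibler (KL) divergence in both of its arguments.

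That argument belongs to the alternating minimization theory of Csiszár and Tusnády [4], for which see also Byrne and Lee [2] and Léger and Aubin-Frankowski [7]. For constant $J$, Iusem [6] gave a short convergence proof, and Chu and Li [3] obtain rates without passing to the latent array. Maxim et al. [9] treat total variation. The closest recent work is by Modrzyk, Bretin and Maxim [10]. They identify the iteration with a Bregman proximal gradient method in mirror coordinates and prove an $O(1/k)$ rate in function values for convex $J$.

Our proof of the convex case follows the $N$ numbers produced by the EM step. The optimality condition of the denoising step and one use of $\log t\le t-1$ show that their KL divergence from the limit decreases (Lemma 3.1). No three- or four-point property, mirror map, relative smoothness or preliminary descent lemma is needed. For constant $J$ the resulting inequality is classical [2, 4, 6], as is its use at a cluster point. Our contribution is its direct derivation for every convex $J$, and the short proof that results.

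The non-convex case keeps the outline of [14], but needs only the descent identity of [5] and a limit argument in the manner of Wu [13].

Three qualifications are left implicit in [14]. Convergence of the whole image needs a condition such as every pixel being seen by a detector with a positive count. The local inequality is used with a single radius. It is also used at the limit, which may have zero pixels. We state these explicitly, and show that the theorem can fail when any one is omitted.

Section 2 fixes notation. Section 3 proves the theorem for Poisson data and gives the examples. Section 4 treats Gaussian noise, and Section 5 concludes. No proof relies on a cited result.

## 2. Expectation Maximization (EM) Iteration

Let $A$ be a nonnegative $M\times N$ matrix with column sums $a_j>0$. Let $y\ge0$, and suppose that row $i$ of $A$ is nonzero whenever $y_i>0$. Write

$$E=G-\ell,\qquad G(x)=\beta J(x)+\sum_{j=1}^N a_jx_j,\qquad \ell(x)=\sum_{i:\,y_i>0}y_i\log(Ax)_i .$$

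Call pixel $j$ *observed* if $A_{ij}y_i>0$ for some $i$. All pixels are observed exactly when the EM step preserves positivity, as it does if $y>0$. In the rest of this section and in Section 3, $i$ ranges over detectors with $y_i>0$ and $j$ over observed pixels.

Where $\ell(x)$ is finite, define

$$r_j(x)=\sum_i\frac{A_{ij}y_i}{(Ax)_i}>0,\qquad u_j(x)=x_jr_j(x),\qquad z_{ij}(x)=\frac{A_{ij}x_jy_i}{(Ax)_i}.$$

These functions are continuous and depend only on the observed pixels. They satisfy

$$\sum_jz_{ij}(x)=y_i,\qquad \sum_iz_{ij}(x)=u_j(x),\qquad \sum_ju_j(x)=\sum_iy_i.\tag{2}$$

The EM step replaces $x_j$ by $u_j(x)/a_j$, and sets unobserved pixels to zero.

For nonnegative arrays $p,q$ with equal totals, the KL divergence is $D(p,q)=\sum p\log(p/q)$, where terms with $p=0$ are omitted. Applying $\log t\le t-1$ to $t=\sqrt{q/p}$ gives

$$D(p,q)\ge\sum(\sqrt p-\sqrt q)^2.\tag{3}$$

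## 3. EM-Type Algorithms for Poisson Data

Throughout this section, $\beta>0$ and $J:[0,\infty)^N\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous, bounded below, and finite at some positive image. Thus $E$ is lower semicontinuous, has bounded sublevel sets, and attains its minimum. Minimizers, local or global, are understood to have finite value.

Starting from $x^0>0$, Algorithm 1 of [14] is

$$u^k=u(x^k),\qquad x^{k+1}\in\operatorname*{argmin}_{x\ge0}\Big\{G(x)-\sum_ju_j^k\log x_j\Big\}.\tag{4}$$

A minimizer exists by lower semicontinuity and coercivity, and any choice of minimizer is allowed. By induction, $x_j^k>0$ and $u_j^k>0$ for every observed $j$.

The theorem in [14] is phrased for the joint problem

$$\underset{x\ge0,\ z\in\mathcal Z}{\text{minimize}}\quad E(x,z):=G(x)+\sum_{ij}\Big(z_{ij}\log\frac{z_{ij}}{A_{ij}x_j}-z_{ij}\Big),\tag{5}$$

with iterates $(x^k,z^k)$, where $z^{k+1}=z(x^k)$. Here $\mathcal Z$ consists of the arrays $z\ge0$ that have row sums $y_i$ and vanish where $A$ does. By (2), step (4) minimizes $E(\cdot,z^{k+1})$. Substituting the definition of $z(x)$ gives

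$$E(x,z)=E(x)+D(z,z(x))+C,\qquad C=\sum_iy_i(\log y_i-1),\tag{6}$$

where both sides are $+\infty$ if $\ell(x)=-\infty$. Hence, if $x$ is a global or local minimum of (1), then $(x,z(x))$ is a minimum of (5) of the same kind.

### 3.1. Convex Regularization

**Lemma 3.1.** *If $J$ is convex and $E(x)<\infty$, then for all $k\ge0$,*

$$E(x^{k+1})-E(x)\le D\big(u(x),u^k\big)-D\big(u(x),u^{k+1}\big).\tag{7}$$

*Proof.* In (4), compare $x^{k+1}$ with $x^{k+1}+\tau(x-x^{k+1})$. Using the convexity of $G$, dividing by $\tau$ and letting $\tau\downarrow0$, we get

$$\sum_ju_j^k\Big(\frac{x_j}{x_j^{k+1}}-1\Big)\le G(x)-G(x^{k+1}).\tag{8}$$

Now sum the inequalities $\log t_{ij}\le t_{ij}-1$ with weights $z_{ij}(x)$, where

$$t_{ij}=\frac{u_j^k}{u_j^{k+1}}\cdot\frac{(Ax)_i}{(Ax^{k+1})_i}.$$

We have $\sum_iz_{ij}(x)t_{ij}=u_j^k\,x_j\,r_j(x^{k+1})/u_j^{k+1}=u_j^kx_j/x_j^{k+1}$. By (2), the sum is therefore

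$$\sum_ju_j(x)\log\frac{u_j^k}{u_j^{k+1}}+\ell(x)-\ell(x^{k+1})\le\sum_ju_j^k\Big(\frac{x_j}{x_j^{k+1}}-1\Big).$$

Together with (8), this is (7). $\square$

**Theorem 3.2.** *Let $J$ be convex. Then $\{x^k\}$ is bounded and each of its cluster points minimizes $E$. Moreover, $z^k$ converges, and so does $x_j^k$ for every observed $j$. In particular, if every pixel is observed, or if $E$ has only one minimizer, then $(x^k,z^k)$ converges to a global minimum of (5).*

*Proof.* Let $x$ be any minimizer of $E$. By (7), the nonnegative sequence $D(u(x),u^k)$ is nonincreasing. Its decrements tend to zero, so (7) also gives $E(x^k)\to\min E$. Hence $\{x^k\}$ is bounded and its cluster points are minimizers.

Take $x$ to be a cluster point $x^*$. Then $D(u(x^*),u^k)$ is nonincreasing and tends to zero along a subsequence. By (3), $u^k\to u(x^*)$, so every cluster point $x'$ has $u(x')=u(x^*)$.

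Since $G$ is convex and $\log$ is strictly concave, the two minimizers satisfy $(Ax')_i=(Ax^*)_i$ whenever $y_i>0$. Thus $r(x')=r(x^*)$, and $x'_j=u_j(x')/r_j(x')=x_j^*$ for every observed $j$. Those coordinates therefore converge, and $z^k\to z(x^*)$. The last assertion follows from (6). $\square$

**Remark 1.** Taking $x=x^k$ in (7) shows that $E(x^k)$ is nonincreasing for $k\ge1$. Summing (7) at $x=x^*$ then gives $E(x^k)-\min E\le D(u(x^*),u^0)/k$. This recovers the $O(1/k)$ rate of [10].

### 3.2. Non-convex Regularization

**Assumption 1.** There is $\delta>0$ such that, whenever $\bar z\in\mathcal Z$ and $\bar x$ is a local minimizer of $E(\cdot,\bar z)$,

$$G(x)-G(\bar x)\ge\sum_{ij:\,z_{ij}>0}z_{ij}\log\frac{\bar z_{ij}\,x_j}{z_{ij}\,\bar x_j}\qquad\text{for all }z\in\mathcal Z,\ \|x-\bar x\|\le\delta.\tag{9}$$

If $\bar z=z(\bar x)$, the quotient $\bar z_{ij}/\bar x_j$ means $A_{ij}y_i/(A\bar x)_i$, also when $\bar x_j=0$. Nothing is required of other pairs in which an observed pixel of $\bar x$ vanishes.

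**Remark 2.** This is Assumption 1 of [14] written out. The Bregman term there is the sum of $t\log\frac{tp}{sq}-t+\frac{sq}{p}$ at $(s,t,p,q)=(A_{ij}x_j,z_{ij},A_{ij}\bar x_j,\bar z_{ij})$. Substituting it and using $\sum z_{ij}=\sum\bar z_{ij}$ gives (9). The proof in [14] uses one $\delta$ for all iterates, and [14, Theorem 3.4] evaluates the quotient as above.

The assumption is strong. At a pair with $\bar z=z(\bar x)$, it amounts to local minimality of $\bar x$ for $E$. What has to be proved is that it applies at the cluster points.

**Theorem 3.3.** *Under Assumption 1, the sequence $(x^k,z^k)$ is bounded, and each of its cluster points is a local minimum of (5). In particular, a subsequence converges to a local minimum.*

*Proof.* For $k\ge1$, the inequality $E(x^{k+1},z^{k+1})\le E(x^k,z^{k+1})$ reads, by (6),

$$E(x^{k+1})+D(z^{k+1},z^{k+2})\le E(x^k).$$

So $\{x^k\}$ stays in a compact sublevel set of $E$, and $z^{k+1}-z^k\to0$ by (3). Let $x^k\to\bar x$ along a subsequence, and put $\bar z=z(\bar x)$. Along this subsequence $z^{k+1}\to\bar z$, and hence $z^k\to\bar z$.

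Fix $x$ with $\|x-\bar x\|<\delta$, and apply (9) at the pair $(x^k,z^k)$ with $z=\bar z$. Only terms with $\bar z_{ij}>0$ occur, and these have $\bar x_j>0$. Passing to the limit by lower semicontinuity gives

$$G(x)-G(\bar x)\ge\sum_{j:\,\bar x_j>0}u_j(\bar x)\log\frac{x_j}{\bar x_j}.\tag{10}$$

This says that $\bar x$ is a local minimizer of $E(\cdot,\bar z)$, so (9) applies at $(\bar x,\bar z)$. If $E(x)<\infty$, take $z=z(x)$ there to get $G(x)-G(\bar x)\ge\ell(x)-\ell(\bar x)$. Thus $E(x)\ge E(\bar x)$, and (6) finishes the proof. $\square$

**Remark 3.** The radius $\delta$ may depend on the pair if $J$ is finite and continuous, or if the cluster point is positive in the observed pixels. Indeed, uniformity was used only for (10). By (4),

$$G(x)-G(x^k)\ge\sum_ju_j^{k-1}\log(x_j/x_j^k).$$

Along the subsequence, $u^{k-1}\to u(\bar x)$, since these are the column sums of $z^k$. If $x$ is positive in the observed pixels, the terms with $\bar x_j=0$ have nonnegative lower limit, and (10) follows. Such $x$ fill a neighborhood of $\bar x$ in the second case. In the first case, (10) extends to all $x$ by continuity.

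### 3.3. The Qualifications Are Needed

The following examples play no part in the proofs. In each of them $\beta=1$. They use one observation: if $G$ is convex on the $\delta$-ball around a positive local minimizer $\bar x$ of $E(\cdot,\bar z)$, then (9) holds at that pair. To see this, argue as for (8) to get $G(x)-G(\bar x)\ge\sum\bar z_{ij}(x_j/\bar x_j-1)$, and use $t-1\ge\log t$.

**Example 1** (an unobserved pixel). Take $A=I_2$, $y=(1,0)$ and the convex function $J(x)=\max(1-x_2,0)$. Every $(1,s)$ with $0\le s\le1$ solves (4) at every step, so $x_2^k$ need not converge.

**Example 2** (a non-uniform radius). Take $A=(1,1)$ and $y=1$. Let $J(x)=x_2$ for $x>0$, and $J(x)=e^{-x_1}-2$ on the two axes. Assumption 1 holds with $\delta$ depending on the pair: at positive pairs by the observation, and on the axes because $J$ jumps upward off them. The iteration is $x^{k+1}=(u_1^k,u_2^k/2)$, which converges to $(1,0)$. This is not a local minimum, since $E(s,0)$ has derivative $-e^{-1}$ at $s=1$.

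**Example 3** (the inequality at positive pairs only). Take $y=(1,1,1)$ and $Ax=(x_1+x_2,\ x_1+x_3+x_4,\ x_5)$. Define

$$s_0=1,\qquad s_{k+1}=\sqrt{s_k/(2+2s_k)}.$$

This sequence decreases to some $s_*>0$. The defining map has derivative at least $1/8$ on $(0,1]$, so $s_k-s_{k+1}\ge8^{-k}/2$. For $b=1,2$, obtain the convex function $g_b$ from $s^2$ by substituting its chord on each interval $[s_{k+2},s_k]$ with $k\equiv b\pmod 2$.

Choose $J$ so that $G=+\infty$ outside the two boxes $B_b=\{1\}\times[0,1]^3\times\{b\}$, and

$$G(x)=g_b(x_2)+c_b\cdot(x_3,x_4)+\log b\ \text{ on }B_b,\qquad c_1=(\tfrac12,2^{13}),\quad c_2=(2^{13},\tfrac12).$$

By the observation, (9) holds at all positive pairs with $\delta=1/2$.

Start from $x^0=(1,1,10^{-6},10^{-6},2)$. We claim that $x_2^k=s_k$ and $x_5^k\equiv k\pmod2$ for all $k$. Suppose this holds up to step $k$. On each box, (4) separates by coordinates.

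- In $x_2$, the function $s^2-u_2^k\log s$ is minimized at $s_{k+1}$, and its minimum value is attained in the box with $b\equiv k+1$. In the other box the excess is at least $(s-s_{k+1})^2+g_b(s)-s^2$. This expression is affine on $[s_{k+2},s_k]$, so it is at least $64^{-k}/256$ everywhere.
- Each of $x_3,x_4$ grows by a factor of at most $2$ in one step, and is multiplied by at most $64^{-2}$ in two alternating steps. Their contributions to the minimum in the two boxes differ by $|u_3^k-u_4^k|\log2^{14}\le1280\cdot10^{-6}\cdot64^{-k}$.

The second quantity is smaller than the first, which proves the claim. The cluster points are therefore $(1,s_*,0,0,b)$ for $b=1,2$. Neither is a local minimum: increasing the coordinate with coefficient $1/2$ to a small $t>0$ changes $E$ by $t/2-\log(1+t)<0$.

## 4. EM-Type Algorithms for Gaussian Noise

We now prove the companion result [14, Theorem 5.4], which is stated there without proof. The convex part is the standard forward–backward argument [1].

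Let $y\in\mathbf R^M$, $w_i=\sum_jA_{ij}>0$ and $\|h\|_a^2=\sum_ja_jh_j^2$. Let $J:\mathbf R^N\to\mathbf R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Sums over $ij$ are restricted to $A_{ij}>0$, and $\mathcal Z$ now consists of the real arrays on these indices with row sums $y_i$. Put

$$E^G(x)=\beta J(x)+\sum_i\frac{((Ax)_i-y_i)^2}{2w_i},\qquad E^G(x,z)=\beta J(x)+\sum_{ij}\frac{(z_{ij}-A_{ij}x_j)^2}{2A_{ij}}.$$

With $z_{ij}(x)=A_{ij}x_j+A_{ij}(y_i-(Ax)_i)/w_i$, expanding the square gives, for $z\in\mathcal Z$,

$$E^G(x,z)=E^G(x)+\sum_{ij}\frac{(z_{ij}-z_{ij}(x))^2}{2A_{ij}}.\tag{11}$$

Algorithm 2 of [14] sets $z^{k+1}=z(x^k)$ and takes $x^{k+1}$ to minimize $E^G(\cdot,z^{k+1})$. Up to a constant, this function is $\beta J(x)+\frac12\|x-x^{k+1/2}\|_a^2$. Here $x_j^{k+1/2}=\sum_iz_{ij}^{k+1}/a_j$ is a step of the simultaneous algebraic reconstruction technique (SART).

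Written out, the corresponding assumption of [14] is as follows.

**Assumption 2.** For each $\bar z\in\mathcal Z$ and each local minimizer $\bar x$ of $E^G(\cdot,\bar z)$, all $z\in\mathcal Z$ and all $x$ in some neighborhood of $\bar x$ satisfy

$$E^G(x,z)\ge E^G(\bar x,\bar z)+\sum_{ij}\frac{(\bar z_{ij}-A_{ij}\bar x_j)(z_{ij}-\bar z_{ij})}{A_{ij}}.\tag{12}$$

**Theorem 4.1.** *If $J$ is convex and $E^G$ has a minimizer, then $(x^k,z^k)$ converges to a global minimum of $E^G(x,z)$ over $\mathbf R^N\times\mathcal Z$. For general $J$ satisfying Assumption 2, every cluster point of $(x^k,z^k)$ is a local minimum.*

*Proof.* Let $J$ be convex. With $h=x^k-x$, the last sum in (11) at $z=z^{k+1}$ equals $\frac12\|h\|_a^2-\frac12\sum_i(Ah)_i^2/w_i$. Strong convexity of $E^G(\cdot,z^{k+1})$ and (11) therefore give

$$E^G(x^{k+1})+\tfrac12\|x-x^{k+1}\|_a^2\le E^G(x,z^{k+1})\le E^G(x)+\tfrac12\|x-x^k\|_a^2.$$

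For a minimizer $x$, this shows that $\|x-x^k\|_a$ is nonincreasing and that $E^G(x^k)\to\min E^G$. So a cluster point $x^*$ exists and is a minimizer. Taking $x=x^*$ gives $x^k\to x^*$, and (11) applies.

For general $J$, (11) and $E^G(x^{k+1},z^{k+1})\le E^G(x^k,z^{k+1})$ give $z^{k+1}-z^k\to0$, as in Theorem 3.3. Thus a cluster point has the form $(\bar x,\bar z)$ with $\bar z=z(\bar x)$. Passing to the limit in $E^G(x^k,z^k)\le E^G(x,z^k)$ shows that $\bar x$ minimizes $E^G(\cdot,\bar z)$, so (12) applies. Its last sum vanishes, because $(\bar z_{ij}-A_{ij}\bar x_j)/A_{ij}$ does not depend on $j$ and the rows of $z-\bar z$ sum to zero. $\square$

**Remark 4.** A minimizer and a cluster point both exist if $E^G$ is coercive. Some existence hypothesis is necessary: for $A=(1,1)$ and $J(x)=e^{x_1-x_2}$, there is no local minimum at all.

## 5. Conclusion

For Poisson data and convex $J$, convergence follows from the single inequality (7), which compares the outputs of consecutive EM steps. It gives convergence in every observed pixel, including when the limit has zero entries, and shows that all cluster points are global minima. For non-convex $J$, descent and Assumption 1 show that all cluster points are local minima. The Gaussian case follows the same plan once a minimizer or a cluster point is known to exist.
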